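# The Detection Boundary for Interaction Effects among Discretely Observed Functional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized methods can select interaction terms in nonparametric concurrent regression with functional covariates, but they do not tell us how large an interaction must be before it can be found. We determine this size for regression functions in the unit ball of a tensor product of Gaussian kernel spaces. There are $n$ subjects and a fixed number of covariate curves. The curves lie in a Sobolev ball of order $\alpha\ge1$ and have an arbitrary unknown joint law. Each curve is measured with Gaussian noise at $m$ uniform random points. Uniformly in $m$, and up to a factor $n^{o(1)}$, the minimax squared size of a detectable interaction is
$$m^{-(\alpha+1/2)m}+(nm^2)^{-\frac{2\alpha}{4\alpha+1}}+(nm)^{-\frac{4\alpha+2}{8\alpha+5}}+n^{-\frac{4\alpha+2}{4\alpha+3}}.$$
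For known $\alpha$, a polynomial-time test attains this boundary. We prove a matching lower bound in each of the four regimes.

**Keywords:** interaction effect; minimax testing; model selection; reproducing kernel Hilbert space; sparse functional data

## 1. Introduction

In many longitudinal studies, the covariates recorded at a visit are themselves curves. In the stroke rehabilitation study analyzed by Pan, Wang and Wu [1], each visit gives a clinical score and several trajectories of limb movements. A central question there is whether the movements act separately or interact. They addressed it with the nonparametric concurrent regression model
$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n,\tag{1}$$
where $\boldsymbol x_i(t,\cdot)$ consists of $q$ curves. They decomposed $f$ in a tensor product of reproducing kernel Hilbert spaces (RKHS) with Gaussian kernels and, following [2,3], selected components with an $L_1$ penalty. Their theorem gives risk consistency. It does not say when an interaction will be found, by that method or by any other.

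Minimax testing theory [4] is the natural framework for this question. For scalar covariates, optimal tests of additivity and of individual effects were studied by Abramovich et al. [5] and Cho and Liu [6]. For functional covariates, Hilgert et al. [7] obtained minimax tests of no effect in the linear model, and Usset et al. [8] studied bilinear interactions. In practice, curves are seen only through finitely many noisy values. The resulting phase transitions are known for estimating a mean [9] and for functional linear regression [10,11]. Lin and Yao [12] treated nonlinear regression on a finite-dimensional manifold with polynomially many measurements per curve. To our knowledge, no detection boundary has been established for nonlinear interactions among discretely observed curves.

This paper finds the exact exponent of that boundary, from a bounded number of measurements to fully observed curves, under assumptions (A1) and (A2) below. The main difficulty is that the null hypothesis contains unknown nonlinear effects of dependent, unobserved curves. This has two opposite consequences. With dense measurements, one can detect interactions that are polynomially smaller than the unavoidable error in estimating a main effect. With sparse measurements, the main effects can hide an interaction, and detecting it is polynomially harder than detecting whether there is any effect at all.

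Several tools are borrowed. Cesa-Bianchi et al. [13] estimated kernel features without bias by multiplying independent noisy copies of the input. Their copies have bounded mean squared norm, which point evaluations in $L^2$ do not provide. We therefore combine their idea with a hyperbolic cross [14] and the imaginary-noise correction of Stefanski [15]. Approximating an inverse covariance by products of independent estimates appears in Kong and Valiant [16]. Our lower bounds use a hidden-parity construction, in the spirit of lower bounds for limited attribute observation [17], a variant of information percolation [18,19], and Ingster's mixture method [4].

Section 2 describes the model, and Section 3 the test. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Nonparametric Concurrent Regression Model

We first fix a time $t$ in (1) and write $Y_i=y_i(t)$, $X_i=(X_{i1},\dots,X_{iq})=\boldsymbol x_i(t,\cdot)$ and $f=f(t,\cdot)$. Corollary 2 returns to the whole time course.

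Let $\mathcal G$ be the RKHS on $L^2[0,1]$ with kernel $\exp(-\|u-u'\|^2/2)$. As in [1], consider
$$\mathcal H=\bigotimes_{j=1}^q(\{1\}\oplus\mathcal G)=\bigoplus_{B\subseteq\{1,\dots,q\}}\mathcal H_B,$$
where $\mathcal H_B$ has kernel $\exp(-\|x_B-x'_B\|^2/2)$ and $x_B=(x_j)_{j\in B}$. Let $P_B$ be the projection onto $\mathcal H_B$.

Fix $q\ge2$, $\alpha\ge1$ and $\sigma>0$. Let $e_1=1$ and $e_a(s)=\sqrt2\cos\{(a-1)\pi s\}$ for $a\ge2$, and put
$$\mathcal X=\Big\{u:\ \sum_{a\ge1}a^{2\alpha}\langle u,e_a\rangle^2\le1\Big\}.$$
The functions in $\mathcal X$ are continuous and uniformly bounded. We make two assumptions.

**(A1)** The pairs $(X_i,Y_i)$ are i.i.d., with $X_i\in\mathcal X^q$, $E(Y_i\mid X_i)=f(X_i)$, $\|f\|_{\mathcal H}\le1$ and $\operatorname{Var}(Y_i\mid X_i)\le1$. Their law is otherwise arbitrary and unknown.

**(A2)** We observe $Y_i$, the sites $S_{ijl}$, and
$$W_{ijl}=X_{ij}(S_{ijl})+\sigma\eta_{ijl},\qquad j\le q,\ l\le m.$$
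The sites are uniform on $[0,1]$ and the $\eta_{ijl}$ are standard normal. They are mutually independent and independent of the $(X_i,Y_i)$. The value $m=\infty$ means that the curves are observed exactly.

For a nonempty set $A$ of covariates, the hypothesis that they do not interact is
$$H_0(A):\quad P_Bf=0\ \text{ for all }B\supseteq A.$$
We measure an interaction by the mean squared error of the best fit that omits it:
$$\Gamma_A=\inf_{(g_j)}E\Big\{f(X)-\sum_{j\in A}g_j(X_{-j})\Big\}^2 .$$
Here $g_j$ is any square-integrable function of the covariates other than the $j$th. Under $H_0(A)$ we have $\Gamma_A=0$. For $q=2$ and $A=\{1,2\}$, $\Gamma_A$ is the squared distance from $f$ to the additive functions.

The *detection boundary* $\Delta_A(n,m)$ is the infimum of those $\Delta$ for which some test of $H_0(A)$ against $\Gamma_A\ge\Delta$ has worst-case error probabilities summing to at most $1/2$. Define $\rho=\rho_1+\rho_2+\rho_3+\rho_4$, where
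$$\rho_1=m^{-(\alpha+1/2)m},\quad \rho_2=(nm^2)^{-\frac{2\alpha}{4\alpha+1}},\quad \rho_3=(nm)^{-\frac{4\alpha+2}{8\alpha+5}},\quad \rho_4=n^{-\frac{4\alpha+2}{4\alpha+3}}.$$
For $m=\infty$, we set $\rho=\rho_4$.

The letter $c$ denotes positive constants that depend only on fixed parameters and may change between occurrences. We write $a\lesssim b$ if $a\le n^{o(1)}b$, uniformly in $m$ and in the law of the data. The semidefinite order is denoted by $\preceq$.

## 3. Model Selection and Testing

The Gaussian kernel has an explicit feature map [20]. For $\mathcal H$ it is
$$\Phi(x)=\sum_B\sum_{k,r\ge0}F_{B,k,r}(x),\qquad F_{B,k,r}(x)=\frac{(-1/2)^r}{r!\sqrt{k!}}\|x_B\|^{2r}x_B^{\otimes k},\tag{2}$$
where different pairs $(B,k)$ occupy orthogonal summands. We call the summands with a given $B$ the block $B$. Then $\|\Phi\|^2=2^q$ and $f=\langle\theta^*,\Phi\rangle$ with $\|\theta^*\|\le1$. In particular, $f^2\le2^q$ and $\Gamma_A\le 2^q$. Under $H_0(A)$, we can take $\theta^*$ to vanish on the blocks $B\supseteq A$.

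The coordinates of $x_B^{\otimes k}$ are the products $\prod_{l\le k}\langle x_{j_l},e_{a_l}\rangle$. Put
$$K=\lceil2\log n/\log\log n\rceil,$$
so that $c^K=n^{o(1)}$ and $K!=n^{2+o(1)}$. Let $\Pi_J$ be the projection onto the coordinates with $k\le K$ and $a_1\cdots a_k\le J$. Appendix A constructs the following estimate of $\Phi(X)$.

**Lemma 1.** *Fix $c_0>0$, and let $m\ge c_0K$ and $1\le J\le n$. Then $D=\operatorname{rank}\Pi_J\lesssim J$. From half of the measurements of one subject, one can compute a random vector $\hat\Psi$ in the range of $\Pi_J$ such that, with $\Psi(x)=E(\hat\Psi\mid X=x)$ and uniformly in $x\in\mathcal X^q$:*

*(a) $\|\Psi(x)-\Phi(x)\|^2\lesssim J^{-2\alpha}+n^{-1}+\rho_1$, and block $B$ of $\Psi(x)$ depends only on $x_B$;*

*(b) $\operatorname{Cov}(\hat\Psi\mid X=x)\preceq\nu I$, where $\nu\lesssim1/m$;*

*(c) $\{E(\|\hat\Psi\|^p\mid X=x)\}^{2/p}\lesssim1+J/m$ for every fixed $p\ge2$.*

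The two halves of the measurements give two copies $\hat\Psi_i,\hat\Psi_i'\in\mathbb R^D$. Given $X_i$, these copies and $Y_i$ are independent.

The test compares ridge fits with and without the interaction. The error of each fit can be much larger than the signal we seek. We therefore construct fits that are almost unbiased and multiply two independent versions of their difference. We keep only the directions in which the features vary appreciably.

---

**Algorithm 1** Test of $H_0(A)$, with a fixed parameter $\gamma>0$

1. If $n^\gamma\rho>2^q$, accept. Otherwise set $J=\rho^{-1/(2\alpha)}$, $\lambda_*=n^{\gamma/3}\rho$ and $R=\lceil2\log_2n\rceil$. Form disjoint folds $I_0,\dots,I_{2R}$ of size $n_0=\lfloor n/(2R+1)\rfloor$.
2. Compute
$$\hat C=\frac1{2n_0}\sum_{i\in I_0}(\hat\Psi_i\hat\Psi_i'^\top+\hat\Psi_i'\hat\Psi_i^\top).$$
If $\hat C+\lambda_*I$ is not positive definite, accept. Let $G$ be the positive part of $\hat C-\lambda_*I$.
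3. For each $\lambda=\lambda_h=2^hn^{2\gamma/3}\rho$, from $h=0$ to the first $h$ with $\lambda_h\ge1$, do the following.
   - Start at $\theta_0=0$ and, for $r=1,\dots,R$, set
$$\theta_r=\theta_{r-1}+(\hat C+\lambda I)^{-1}\Big\{\frac1{n_0}\sum_{i\in I_r}\hat\Psi_i\big(Y_i-\hat\Psi_i'^\top\theta_{r-1}\big)-\lambda\theta_{r-1}\Big\}.\tag{3}$$
   - Run (3) again with the blocks $B\supseteq A$ deleted from all vectors and matrices, and pad the result with zeros. Let $\hat u_\lambda$ be the first result minus the second.
   - Obtain $\hat u'_\lambda$ in the same way from $I_{R+1},\dots,I_{2R}$.
4. Reject if $T_\lambda=\hat u_\lambda^\top G\hat u'_\lambda>3\lambda$ for some $\lambda$ in the grid.

---

For finite $m$, the number of arithmetic operations is polynomial in $n$ and $m$. The features use $\sigma$, but Remark A1 shows that an upper bound on $\sigma$ is enough.

## 4. Statistical Properties

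Assumptions (A1) and (A2) hold throughout this section.

**Theorem 1** (Detection boundary). *Let $|A|\ge2$ and $\gamma>0$. For all sufficiently large $n$, and simultaneously for all $1\le m\le\infty$,*
$$n^{-\gamma}\rho\le\Delta_A(n,m)\le n^\gamma\rho .$$

The four terms give four regimes, shown in Table 1. The transitions are determined by
$$m_*=\frac{4\alpha}{(2\alpha+1)(4\alpha+1)}\cdot\frac{\log n}{\log\log n},\qquad \mu_1=\frac{\alpha+1}{8\alpha^2+4\alpha-1},\qquad\mu_2=\frac{4\alpha+2}{4\alpha+3}.$$

**Table 1.** The detection boundary, up to a factor $n^{o(1)}$.

| Measurements per curve | Boundary | Value for $\alpha=2$ |
|---|---|---|
| $m\le m_*$ | $\rho_1$ | $m^{-5m/2}$ |
| $m_*\le m\le n^{\mu_1}$ | $\rho_2$ | $(nm^2)^{-4/9}$ |
| $n^{\mu_1}\le m\le n^{\mu_2}$ | $\rho_3$ | $(nm)^{-10/21}$ |
| $n^{\mu_2}\le m\le\infty$ | $\rho_4$ | $n^{-10/11}$ |

Theorem 1 rests on the next two results, which are proved in Appendices B and C.

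**Theorem 2** (Upper bound). *For every nonempty $A$ and $\gamma>0$, both error probabilities of Algorithm 1 for testing $H_0(A)$ against $\Gamma_A\ge n^\gamma\rho$ tend to zero, uniformly in $m$ and in the law of the data.*

**Theorem 3** (Lower bounds). *Let $|A|\ge2$.*

*(a) For every finite $m$, there are a null model and a model with $\Gamma_A\ge c^m\rho_1$ under which the observations have exactly the same law.*

*(b) For large $n$ and $m\le n^{\mu_1}$, $\Delta_A(n,m)\ge c(\log n)^{-4}\rho_2$.*

*(c) For large $n$ and $m\ge n^{\mu_1}$, $\Delta_A(n,m)\ge c\max(\rho_3,\rho_4)$.*

To deduce Theorem 1, note that $c^m=n^{o(1)}$ when $m\le K$, while $\rho_1\le\rho_4$ when $m>K$ and $n$ is large. Moreover, $\rho_2\ge\rho_3\ge\rho_4$ for $m\le n^{\mu_1}$, and $\rho_2\le\rho_3$ otherwise.

Since $q$ is fixed, Theorem 2 and a union bound give consistent model selection.

**Corollary 1.** *Suppose that every nonempty $A$ satisfies either $H_0(A)$ or $\Gamma_A\ge n^\gamma\rho$. With probability tending to one, the sets rejected by Algorithm 1 are exactly the nonempty subsets of the sets $B$ with $P_Bf\ne0$.*

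The next two results are proved in Appendix D.

**Corollary 2** (Whole time course). *Suppose that independent subjects are observed at every $t\in[0,1]$, measurably in $t$. Assume (A1) and (A2) at each time, with no restriction on dependence across times, including that of the sites and the noise. Then Theorem 1 also holds for testing $H_0(A)$ at all times against $\int_0^1\Gamma_A(t)\,dt\ge\Delta$.*

**Proposition 1.** *(a) If $m\ge\log n$ and $\gamma>0$, then $f=0$ can be tested against $Ef(X)^2\ge n^{\gamma-4\alpha/(8\alpha+1)}$ with vanishing errors.*

*(b) Even if $m=\infty$ and $f$ is a single main effect, the minimax mean squared error for estimating $f$ is at least $cn^{-(2\alpha+1)/(2\alpha+2)}$.*

For $\log n\le m\le n^{o(1)}$, the interaction boundary is $n^{-4\alpha/(8\alpha+2)+o(1)}$. Part (a) therefore shows that unknown lower-order effects cost a power of $n$. For $m\ge n^{\mu_2}$, part (b) shows that detectable interactions can be polynomially smaller than the estimation error of a main effect.

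## 5. Conclusions

For the Gaussian tensor product model under (A1) and (A2), we have determined the exponent of the smallest detectable interaction at every sampling frequency. No assumption on the dependence among the covariates is needed. Up to a factor $n^{o(1)}$, a power $n^{\mu_2}$ of measurements per curve is necessary and sufficient to match full observation.

The factor $n^{o(1)}$ is not determined, and it may be large at practical sample sizes. We have not studied the test numerically. The test also uses $\alpha$ and the norm bounds in (A1), and adaptation to these quantities is left open.

## Appendix A. Estimation of the Features: Proof of Lemma 1

**Truncation.** For every $\varepsilon>0$, the number of $k$-tuples with $a_1\cdots a_k\le J$ is at most $J^{1+\varepsilon}(\sum_aa^{-1-\varepsilon})^k$. As $k\le K$ and $J\le n$, this gives $D\lesssim J$.

The term $F_{B,k,r}$ in (2) is a product of $d=k+r$ factors, each equal to $x_B$ or $\|x_B\|^2$. Its coefficient is at most $2^{d/2}/\sqrt{d!}$ in absolute value. For $k\le K$, the definition of $\mathcal X$ gives $\|(I-\Pi_J)x_B^{\otimes k}\|^2\le q^kJ^{-2\alpha}$. Hence $\Phi_J=\sum_B\sum_{k+r\le K}\Pi_JF_{B,k,r}$ satisfies
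$$\|\Phi-\Phi_J\|^2\le cJ^{-2\alpha}+c^K/K!\le c(J^{-2\alpha}+n^{-1}).\tag{4}$$
If $m=\infty$, take $\hat\Psi=\Phi_J(X)$.

For finite $m$, a group of $g$ measurements of each curve gives the statistics
$$\frac1g\sum_lW_{jl}e_a(S_{jl})\quad(a\le J),\qquad\frac1g\sum_l(W_{jl}^2-\sigma^2).$$
Given $X=x$, these are unbiased for $\langle x_j,e_a\rangle$ and $\|x_j\|^2$. They thus give unbiased estimates of both kinds of factor. The basis is orthonormal and $E(W^2\mid S,X)\le c$, so each estimate has covariance $\preceq(c/g)I$. By the Marcinkiewicz–Zygmund inequality, each centered coordinate has $L^p$ norm at most $c/\sqrt g$.

**Case 1: $m\ge2K$.** Form $K$ groups of size $g=\lfloor m/(2K)\rfloor$. In each term of $\Phi_J$, replace the factors by estimates from distinct groups. The resulting $\hat\Psi$ has mean $\Phi_J(x)$, which proves (a).

The second moment operator of a tensor product of independent vectors is the tensor product of their second moment operators. Each term therefore has covariance
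$$\preceq\{(c+c/g)^d-c^d\}I\preceq(2c)^Kg^{-1}I.$$
Expanding the product also shows that its centered coordinates have $L^p$ norm at most $c^K/\sqrt g$. There are $O(K^2)$ terms, so (b) and (c) follow.

**Case 2: $c_0K\le m<2K$.** There are now too few measurements to estimate every factor, so we expand around a pilot fit. In this case $m=n^{o(1)}$ and $m^{o(m)}=n^{o(1)}$.

Use $m_0=\lceil m/\log m\rceil$ measurements for the pilot, and let the other $k_0=\lfloor m/2\rfloor-m_0$ form groups of size one. Divide $[0,1]$ into $Q=\lfloor m/\log^3m\rfloor$ equal intervals. Let $\Omega$ be the event that every curve has a pilot site in every interval. Then $P(\Omega)\ge1-qQe^{-m_0/Q}\to1$. On $\Omega$, keep the first pilot site in each interval, and let $\|\cdot\|_Q$ be the empirical norm at these sites. Comparison with a step function gives
$$\big|\|u\|_Q-\|u\|\big|\le\|u'\|/Q .$$

On the span of the first $\lfloor Q/7\rfloor$ cosines we have $\|u'\|\le Q\|u\|/2$, and hence $\|u\|\le2\|u\|_Q$. Since $\alpha\ge1$, the part $u$ of $x_j$ orthogonal to this span satisfies $\|u\|+\|u'\|/Q\le cQ^{-\alpha}$. Consequently, the least squares fit $y_j$ in this span to the noiseless pilot values satisfies
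$$\|y_j-x_j\|\le cQ^{-\alpha}.$$

Let $\tilde y_j$ be the same linear fit applied to the values $W_{jl}+\mathrm i\sigma Z_{jl}$, where the $Z_{jl}$ are artificial independent standard normals. The variables $\eta_{jl}+\mathrm iZ_{jl}$ are independent and rotation invariant in $\mathbb C$. Thus, given $x$ and the sites, $E\,p(\tilde y)=p(y)$ for every polynomial $p$ [15]. Here $\|y_j\|^2$ is read as the polynomial $\int y_j^2$. Also, $\|\tilde y-y\|^2$ is at most $4\sigma^2/Q$ times a $\chi^2_{2qQ}$ variable. For fixed $p$, this gives
$$E(1+\|\tilde y\|)^{pK}\le(c+cK/Q)^{pK}=n^{o(1)}.\tag{5}$$

In each term of $\Phi_J(x)$, write each factor $\varphi(x)$ as $\varphi(y)+\{\varphi(x)-\varphi(y)\}$ and expand. Discard the products that contain more than $k_0$ differences. In the others, estimate the factors $\varphi(x)$ from distinct groups and replace $y$ by $\tilde y$. Let $\hat\Psi$ be the real part of the sum, multiplied by $1_\Omega/P(\Omega)$.

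Relative to $\Phi_J(x)$, the bias comes only from the discarded products. These have $d>k_0$, so its squared norm is at most
$$c^KQ^{-2\alpha k_0}/k_0!\lesssim m^{-(2\alpha+1)m/2}=\rho_1 .$$
Block $B$ uses only the curves in $B$ and the sites, so (a) holds.

Given $x$ and the pilot data, each retained product has independent factors. Their second moment operators are $\preceq c(1+\|\tilde y\|)^4I$, and their coordinates have $L^p$ norm at most $c(1+\|\tilde y\|)^2$. There are at most $c^K$ products. By (5), the second moment operator of $\hat\Psi$ and the $L^p$ norms of its coordinates are bounded by $n^{o(1)}$. Since $m=n^{o(1)}$, this proves (b) and (c). $\square$

**Remark A1** (Unknown noise level). Suppose that only $\sigma\le\bar\sigma$ is known, and take $J$ as in Algorithm 1. For the first curve of a subject, let $\hat x,\hat x'\in\mathbb R^J$ be the coefficient estimates from the two halves. Average $m^{-1}\sum_lW_{1l}^2-\hat x^\top\hat x'$ over one extra fold, and clip the result to $[0,\bar\sigma^2]$. This estimates $\sigma^2$ with mean squared error $\lesssim J^{-4\alpha}+(1+J/m^2)/n\lesssim\rho$.

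If a value $v\in[0,\bar\sigma^2]$ replaces $\sigma^2$ in the construction, (b), (c) and the block property still hold. The mean of $\hat\Psi$ is a polynomial in $v$ of degree at most $K$, with norm at most $n^{o(1)}$. By Markov's inequality for polynomials, its Lipschitz constant is at most $n^{o(1)}$. Hence $\|\Psi-\Phi\|^2\lesssim\rho$ with probability tending to one, and Appendix B applies conditionally on the extra fold.

## Appendix B. Proof of Theorem 2

If $n^\gamma\rho>2^q$, the alternative is empty. Otherwise $\rho_1\le2^qn^{-\gamma}$, so $m\ge c_0K$ for some $c_0>0$ and Lemma 1 applies. For large $n$, it gives $\|\Psi-\Phi\|^2\le\lambda_*\le1$.

Write $C=E\,\Psi(X)\Psi(X)^\top$, $C_\lambda=C+\lambda I$, $\|u\|_\lambda^2=u^\top C_\lambda u$ and $N=\rho^{-1/(2\alpha+1)}$. The definition of $\rho$ gives
$$\frac{\sqrt N}{n}\Big(1+\frac1{m\rho}\Big)\le2\rho,\qquad\frac1{n\rho}\Big(1+\frac1{m\rho}\Big)\Big(1+\frac Jm\Big)\le4.\tag{6}$$
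The first inequality uses $\rho\ge\max(\rho_3,\rho_4)$. The second also uses $J\le nm^2\rho^2$, which is $\rho\ge\rho_2$. Together with $J\le n$, this gives $J\le nm\rho$.

**Step 1: the covariance estimate.** We claim that, with probability tending to one,
$$-\tfrac14C_{\lambda_*}\preceq\hat C-C\preceq\tfrac14C_{\lambda_*}.\tag{7}$$
Put $Z_i=C_{\lambda_*}^{-1/2}\hat\Psi_i\hat\Psi_i'^\top C_{\lambda_*}^{-1/2}$, whose mean is $C_{\lambda_*}^{-1/2}CC_{\lambda_*}^{-1/2}$. Lemma 1 gives, for every $\lambda>0$,
$$E\,\hat\Psi\hat\Psi^\top\preceq(1+\nu/\lambda)C_\lambda,\qquad E(\|\hat\Psi\|^2\mid X)\le c+\nu D.\tag{8}$$
By conditional independence, (6), (8) and Lemma 1(c), the quantities $\|EZ_iZ_i^\top\|$, $\|EZ_i^\top Z_i\|$ and $(E\|Z_i\|^p)^{1/p}$ are all $\lesssim n_0n^{-\gamma/3}$.

Replace $Z_i$ by zero when its norm exceeds $n_0n^{-\gamma/6}$. Taking $p$ large shows that this changes the mean by $o(1)$, and that with probability tending to one it changes no $Z_i$.

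We now use the matrix Bernstein inequality [21, Theorem 1.6]. For independent centered $D\times D$ matrices $U_i$ with $\|U_i\|\le M$, it states that
$$P\Big(\Big\|\sum U_i\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2v+2Mx/3}\Big),$$
where $v=\max(\|\sum EU_iU_i^\top\|,\|\sum EU_i^\top U_i\|)$. With $x=n_0/8$, the bound is at most $2D\exp(-cn^{\gamma/6})$. This proves (7).

From now on we condition on a fold $I_0$ for which (7) holds. Then
$$\tfrac34C-\tfrac54\lambda_*I\preceq G\preceq\tfrac54C_{\lambda_*},\qquad\operatorname{rank}G\lesssim N.\tag{9}$$
The first statement follows from $\hat C-\lambda_*I\preceq G\preceq\hat C+\lambda_*I$. For the second, (7) bounds the rank by the number of eigenvalues of $C$ above $3\lambda_*/5\ge\rho$. By (4) and Lemma 1, this number is at most
$$\operatorname{rank}\Pi_N+\rho^{-1}E\|(I-\Pi_N)\Psi\|^2\lesssim N+\rho^{-1}(\rho+N^{-2\alpha})\lesssim N.$$

**Step 2: almost unbiased ridge fits.** For $\lambda$ in the grid, put
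$$\mathcal L_\lambda(\theta)=E\{f(X)-\theta^\top\Psi(X)\}^2+\lambda\|\theta\|^2 .$$
Let $\theta_\lambda$ be its minimizer. Let $\theta^0_\lambda$ be its minimizer among vectors that vanish on the blocks $B\supseteq A$, and put $u_\lambda=\theta_\lambda-\theta_\lambda^0$. Comparing with $\Pi_J\theta^*$ and completing the square, we obtain
$$\mathcal L_\lambda(\theta_\lambda)\le2\lambda,\qquad\|u_\lambda\|_\lambda^2\le\mathcal L_\lambda(\theta^0_\lambda)\le2^q.\tag{10}$$

Call $\lambda$ *regular* if $\mathcal L_\lambda(\theta_\lambda^0)\le\lambda\log^2n$. At a regular $\lambda$, both minimizers have squared norm at most $\log^2n$.

In (3), set $w_r=C_\lambda^{1/2}(\theta_r-\theta_\lambda)$ and $H=C_\lambda^{1/2}(\hat C+\lambda I)^{-1}C_\lambda^{1/2}$. Then $\|w_0\|^2\le2^q$, and (7) gives $\|I-H\|\le1/3$. The iteration becomes
$$w_r=(I-H)w_{r-1}+HC_\lambda^{-1/2}\zeta_r,$$
where $\zeta_r$ is the fold average in (3), centered given the earlier folds. It follows that $\|Ew_R\|\le c\,3^{-R}\le cn^{-2}$.

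Let $s_r=\|Ew_rw_r^\top\|$. For a fixed vector $v$, we have $E\{v^\top(\theta_r-\theta_\lambda)\}^2\le s_r\|v\|^2/\lambda$. For a subject in fold $r$, averaging also over the earlier folds therefore gives
$$E\{(Y-\hat\Psi'^\top\theta_{r-1})^2\mid X\}\le c\{(1+\nu)\log^2n+s_{r-1}(1+\nu D)/\lambda\}.$$
Given $X$, this residual is independent of $\hat\Psi$. By (8),
$$s_r\le\frac{s_{r-1}}9+\frac{c(1+\nu/\lambda)}{n_0}\Big\{(1+\nu)\log^2n+s_{r-1}\frac{1+\nu D}\lambda\Big\}.$$
By (6), the total coefficient of $s_{r-1}$ is at most $1/2$ for large $n$. Hence $s_R\lesssim\{1+1/(m\rho)\}/n$.

The same argument applies to the restricted iteration. The inverse of a principal submatrix of $C_\lambda$, padded with zeros, is $\preceq C_\lambda^{-1}$. Using (6) again, at every regular $\lambda$ we obtain
$$\|E\hat u_\lambda-u_\lambda\|_\lambda\le cn^{-2},\qquad \Sigma:=\operatorname{Cov}(\hat u_\lambda)\preceq sC_\lambda^{-1},\qquad s\lesssim\rho/\sqrt N.$$

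The vectors $\hat u_\lambda$ and $\hat u_\lambda'$ are independent and identically distributed. With $\bar u=E\hat u_\lambda$, (9) and (10) give
$$ET_\lambda=u_\lambda^\top Gu_\lambda+o(\lambda)\tag{11}$$
and
$$\begin{aligned}\operatorname{Var}T_\lambda&=2\bar u^\top G\Sigma G\bar u+\operatorname{tr}\{(G\Sigma)^2\}\\&\le c\big(s\|\bar u\|_\lambda^2+s^2\operatorname{rank}G\big)\lesssim\rho\lambda\le n^{-2\gamma/3}\lambda^2.\end{aligned}\tag{12}$$

**Step 3: the null hypothesis.** Under $H_0(A)$, the vector $\Pi_J\theta^*$ is allowed in the restricted problem, so $\mathcal L_\lambda(\theta_\lambda^0)\le2\lambda$. Every grid point is then regular, and $u_\lambda^\top Gu_\lambda\le5\lambda/2$ by (9) and (10). Chebyshev's inequality and a union bound over the $O(\log n)$ grid points show that the rejection probability tends to zero.

**Step 4: the alternative.** We find a regular scale at which the signal is visible. Write
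$$M_h=\mathcal L_{\lambda_h}(\theta^0_{\lambda_h})/\lambda_h,\qquad E_h=E\{f(X)-\Psi(X)^\top\theta_{\lambda_h}^{0}\}^2 .$$
The sequence $M_h$ is nonincreasing, and its last term is at most $2^q$. By the block property in Lemma 1(a), $M_0\ge\Gamma_A/\lambda_0\ge n^{\gamma/3}$. Using $\theta^0_{\lambda_h}$ as a competitor at $\lambda_{h-1}=\lambda_h/2$ gives
$$M_{h-1}-M_h\le E_h/\lambda_h .$$

Sum this inequality from the first $h$ with $M_h\le\log^2n$ to the end of the grid. The left sides add up to at least $\log^2n-2^q$, and there are $O(\log n)$ terms. So some regular $\lambda=\lambda_h$ has $E_h\ge c\lambda\log n$.

At this scale, (10) gives $(u_\lambda^\top Cu_\lambda)^{1/2}\ge E_h^{1/2}-(2\lambda)^{1/2}$. Also, $\lambda_*\|u_\lambda\|^2\le4\lambda_*\log^2n=o(\lambda)$. By (9), $u_\lambda^\top Gu_\lambda\ge c\lambda\log n$. Now (11) and (12) show that $T_\lambda>3\lambda$ with probability tending to one. $\square$

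## Appendix C. Proof of Theorem 3

Fix a smooth function $\psi$ with compact support in $(0,1)$ and $\|\psi\|=1$. Divide $[0,1]$ into $L$ equal cells, and put $\psi_b(s)=\sqrt L\,\psi(Ls-b+1)$ for $b=1,\dots,L$. These functions are orthonormal. For $u=\sum_bt_b\psi_b$,
$$\sum_aa^{2\alpha}\langle u,e_a\rangle^2\le cL^{2\alpha}\|u\|^2 .$$
This follows by integration by parts when $\alpha$ is an even integer, and then by Hölder's inequality in general. Hence, for some $c_1\le1$, we have $u\in\mathcal X$ whenever $\|u\|^2\le c_1L^{-2\alpha}$.

We may assume that $1\in A$. In all three constructions, $X_j$ is a constant curve equal to a random sign $z_j$ for $j\in A\setminus\{1\}$, and $X_j=0$ for $j\notin A$. Put $z=\prod_jz_j$. We reveal the $z_j$ to the statistician, which can only help.

The norm $\|X_1\|\le1$ will be nonrandom. If $g(u)=\prod_l\langle u,\phi_l\rangle$ with orthonormal $\phi_l$, then $e^{-\|u\|^2/2}g(u)$ has norm one in $\mathcal G$. Therefore, on the support of the design,
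$$g(X_1)\text{ and }z\,g(X_1)\text{ agree with elements of }\mathcal H_{\{1\}}\text{ and }\mathcal H_A\text{ of norm at most }e^{q/2}.\tag{13}$$

### C.1. Part (a)

Let $k=\lfloor m/2\rfloor+1$, $L=2k$ and $\delta^2=c_1L^{-2\alpha-1}$. Take $X_1=\delta\sum_b\xi_b\psi_b$, where the $\xi_b$ are signs, and let $Y$ also be a sign. Put
$$\chi=\prod_{b\le k}\xi_b,\qquad\chi'=\prod_{b>k}\xi_b,\qquad a=e^{-q/2}\delta^k/2.$$
With respect to the uniform law of $(Y,\xi,(z_j))$, define the densities
$$p_0=(1+z\chi\chi')(1+aY\chi),\qquad p_1=1+aY(\chi+z\chi').$$

Their regression functions are $a\chi$ and $a(\chi+z\chi')$. By (13), both models satisfy (A1), and the first satisfies $H_0(A)$. In the second, the signs $\xi_b$ and $z_j$ are independent and uniform, so $\Gamma_A=a^2\ge c^m\rho_1$.

We have $p_0-p_1=z\chi\chi'$. Since $L>m$, every subject has a cell in which $X_1$ is not measured. Averaging over the sign of that cell removes the difference. The observations therefore have the same law. $\square$

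### C.2. Part (b)

We mask the interaction by a chain of main effects. To expose it, the data must connect the two ends of the chain.

**Construction.** Let $k=\lceil2\log n\rceil$. Let $L$ be the smallest multiple of $k+1$ above $c_2(nm^2)^{1/(4\alpha+1)}$, where $c_2$ is a large constant, and put $\delta^2=c_1L^{-2\alpha}$. Since $\mu_1\le2/11$,
$$L\le cn^{3/11},\qquad\delta^2\ge c\rho_2,\qquad nm^2\delta^4\le L/c_2.\tag{14}$$

Divide the cells into equal layers $\ell=0,\dots,k$. Give each cell a sign $v_b$, equal to $1$ in layer $0$ and independent and uniform elsewhere. Let $\omega$ be one more uniform sign. These signs are drawn once and shared by all subjects. Let $V_\ell$ be the sum of $v_b\psi_b$ over layer $\ell$, normalized to have norm one. Then $\|V_\ell\|_\infty\le c\sqrt k$.

Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. Put $d_0=\mathbf e_0$ and $d_\ell=(\mathbf e_\ell-\mathbf e_{\ell-1})/\sqrt2$. For each subject, draw $\xi$ uniformly from $\{\pm d_0,\dots,\pm d_k\}$ and draw independent uniform signs $z_j$. With $\beta_\ell=2\ell+1$ and $\tau=ck^{-3/2}$, set
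$$X_1=\delta\Big(z\xi_0V_0+\sum_{\ell\ge1}\xi_\ell V_\ell\Big),\qquad f=\tau\delta(\xi_0+\omega\beta^\top\xi),$$
and take standard normal regression errors. Equivalently,
$$f=\tau(1+\omega)z\langle X_1,V_0\rangle+\tau\omega\Big\langle X_1,\sum_{\ell\ge1}\beta_\ell V_\ell\Big\rangle .$$
By (13), (A1) holds if the constant in $\tau$ is small, and $\omega=-1$ gives a null model.

Suppose that $\omega=1$. On the event $\xi=\pm d_0$, the sign $\varsigma=z\xi_0$ is uniform and independent of the $z_j$. On this event $X_1=\delta\varsigma V_0$ and $f=2\tau\delta\varsigma z$. Thus $f$ is conditionally orthogonal to every function that omits a covariate in $A$, and
$$\Gamma_A\ge4\tau^2\delta^2/(k+1)\ge c(\log n)^{-4}\rho_2 .$$
By Pinsker's inequality, it remains to show that the mutual information between $\omega$ and the data tends to zero.

**Second moments.** Condition on all sites and all $z_j$. A subject then provides the vector $O=(Y,W_{11}/\sigma,\dots,W_{1m}/\sigma)$. It is the sum of a standard normal vector and a vector $\mu$ that is linear in $\xi$. Thus $\mu$ has a symmetric law, and $\|\mu\|^2\le\varrho:=cmk\delta^2$. By (14), $\varrho\le1$ for large $n$, and $n\varrho^4\le ck^4L^2/n\to0$.

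Since $\beta^\top d_0=1$ and $\beta^\top d_\ell=\sqrt2$ for $\ell\ge1$, the following sum telescopes:
$$E(\xi\,\beta^\top\xi)=\frac1{k+1}\Big\{\mathbf e_0+\sum_{\ell=1}^k(\mathbf e_\ell-\mathbf e_{\ell-1})\Big\}=\frac{\mathbf e_k}{k+1}.\tag{15}$$
Also, $|E\xi_\ell\xi_{\ell'}|\le c/k$, and this moment vanishes when $|\ell-\ell'|>1$.

Form a graph with three kinds of vertices. The root represents all of layer $0$ and has sign $1$. Each cell $b$ in layers $1,\dots,k$ is a vertex with sign $v_b$. A terminal vertex in layer $k+1$ has sign $\omega$. Edges join vertices in equal or adjacent layers.

Consider an entry $e$ of the matrix $E(\mu\mu^\top\mid v,\omega)$. By (15) and the line after it, this entry is either known or of the form $t_e\chi_e$. Here $t_e$ is known, $|t_e|\le c\delta^2$, and $\chi_e$ is the product of the signs at the ends of an edge. In particular, (15) shows that $Ef^2$ does not depend on $\omega$, and that $\omega$ is paired only with cells in layer $k$.

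**Reduction to revealed edges.** Let $p$ and $p'$ be standard normal location mixtures whose mixing laws $\pi$ and $\pi'$ are symmetric and supported on $\|\mu\|^2\le\varrho\le1$. Let $\phi$ be the standard normal density. Symmetry gives $p'\ge e^{-1/2}\phi$, so
$$\begin{aligned}\mathrm{KL}(p\,\|\,p')&\le e^{1/2}\int\frac{(p-p')^2}\phi=e^{1/2}\sum_{r\ge1}\frac{\|E_\pi\mu^{\otimes2r}-E_{\pi'}\mu^{\otimes2r}\|^2}{(2r)!}\\&\le\|E_\pi\mu\mu^\top-E_{\pi'}\mu\mu^\top\|_F^2+\varrho^4 .\end{aligned}$$

Let $\mathcal O$ be any observation that is independent of $O$ given $(v,\omega)$. Apply the last bound to the laws of $O$ given $(\omega,\mathcal O)$ and given $\mathcal O$. Then apply Pinsker's inequality to each sign $\chi_e$. With $p_*=c\delta^4$, this yields
$$\begin{aligned}I(\omega;O\mid\mathcal O)&\le c\delta^4\sum_eE\{E(\chi_e\mid\omega,\mathcal O)-E(\chi_e\mid\mathcal O)\}^2+\varrho^4\\&\le p_*\sum_eI(\omega;\chi_e\mid\mathcal O)+\varrho^4 .\end{aligned}$$

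By (14), $p_*(m+1)^2\le1$ for large $n$. Define a new observation $\tilde O$ that selects at most one entry, each with probability $p_*$, and reports $(e,\chi_e)$ for the selected entry. The display says that
$$I(\omega;O\mid\mathcal O)\le I(\omega;\tilde O\mid\mathcal O)+\varrho^4.$$
Replace the subjects one at a time, taking $\mathcal O$ to be the current observations of all other subjects. The chain rule gives
$$I(\omega;O_1,\dots,O_n)\le I(\omega;\tilde O_1,\dots,\tilde O_n)+n\varrho^4 .$$

Suppose that the reported edges do not connect the terminal vertex to the root. Flipping all signs in the terminal component then leaves the reports unchanged, so $\omega$ remains uniform. The information on the right is therefore at most $\log2$ times the probability of a connection.

**Counting paths.** Now average over the sites. A given subject reports a given edge between two cells with probability at most $2p_*m^2/L^2$. For a given edge between a cell and the root or the terminal vertex, the probability is at most $8p_*m^2/L$. Put $\kappa=8np_*m^2/L$. The constant in $p_*$ does not depend on $c_2$, so (14) gives $\kappa\le1/e$ when $c_2$ is large.

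Distinct edges of a path must be reported by distinct subjects, and the selections of different subjects are independent. The expected number of connecting paths through $r$ distinct cells is thus at most
$$L^r\kappa^2(\kappa/L)^{r-1}=L\kappa^{r+1}.$$
A connecting path visits every layer, so $r\ge k$. The probability of a connection is at most $Le^{-k}\le Ln^{-2}\to0$. $\square$

### C.3. Part (c)

Put $\rho'=\max(\rho_3,\rho_4)$. Since $m\ge n^{\mu_1}$ and $\mu_1>1/(8\alpha+4)$, we have $n\rho'^2\le1$. Let
$$L=\lceil c_2\rho'^{-1/(2\alpha+1)}\rceil,\qquad\delta^2=c_1L^{-2\alpha-1},\qquad a=e^{-q/2}\delta.$$
Take $X_1=\delta\sum_b\xi_b\psi_b$, with all signs $\xi_b$ and $z_j$ independent and uniform, and take standard normal regression errors. We compare $f=0$ with the uniform mixture over $v\in\{\pm1\}^L$ of
$$f_v=z\,aL^{-1/2}\sum_bv_b\xi_b.\tag{16}$$
Each $f_v$ satisfies (A1) by (13). Moreover, $|f_v|\le1$ and $\Gamma_A=a^2\ge c\rho'$.

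Let $\Lambda_v$ be the likelihood ratio for one subject. Let $\xi$ and $\xi'$ be independent draws from the posterior law of the signs given the measurements. Integration over $Y$ gives
$$E_0\Lambda_v\Lambda_{v'}=E\exp\{f_v(\xi)f_{v'}(\xi')\}.$$

Given the sites, different cells are independent. Hence $E\xi_b\xi'_{b'}=0$ for $b\ne b'$, and by symmetry $\bar r=E\xi_b\xi_b'$ does not depend on $b$. For finite $m$, a sufficient statistic for $\xi_b$ is $U\sim N(h\xi_b,1)$, where $h^2=\sigma^{-2}\delta^2\sum_l\psi_b(S_{1l})^2$. The posterior mean of $\xi_b$ is $\tanh(hU)$, so
$$\bar r=E\tanh^2(hU)\le E\min(1,h^2+h^4)\le\min(1,2m\delta^2/\sigma^2).$$
For $m=\infty$, $\bar r=1$.

We use $e^y\le1+y+y^2$ for $|y|\le1$, and $Ef_v^4\le3a^4$. The chi-square divergence for $n$ subjects then satisfies
$$1+\chi^2\le e^{3na^4}E_{v,v'}\exp(na^2\bar r\,v^\top v'/L)\le\exp\{3na^4+n^2a^4\bar r^2/(2L)\}.$$
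The definitions of $\rho_4$ and $\rho_3$ read
$$n^2\rho_4^{2+1/(2\alpha+1)}=1,\qquad n^2m^2\rho_3^{4+1/(2\alpha+1)}=1.$$
Use $\bar r\le1$ if $\rho'=\rho_4$, and $\bar r\le cm\delta^2$ otherwise. In both cases the exponent is at most $c/c_2^2$, with $c$ independent of $c_2$. For large $c_2$, the total variation distance is below $1/2$. $\square$

## Appendix D. Proofs of Corollary 2 and Proposition 1

**Corollary 2.** The lower bound follows by taking all variables constant in $t$.

For the upper bound, divide the subjects into $\lceil\log^2n\rceil$ equal parts. At each time, apply Algorithm 1 with parameter $\gamma/2$ to each part and take a majority vote. By Theorem 2 and Hoeffding's inequality, for large $n$ the vote errs with probability at most $n^{-2}$ at every time where $H_0(A)$ holds or $\Gamma_A(t)\ge n^\gamma\rho/2$.

If $\int\Gamma_A(t)\,dt\ge n^\gamma\rho$, the times of the second kind have measure at least $n^\gamma\rho/2^{q+1}\ge1/n$. Reject when the set of rejecting times has measure above $1/(2n)$. By Fubini's theorem and Markov's inequality, both error probabilities are at most $2/n$. $\square$

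**Proposition 1.** For (a), let $r=n^{-4\alpha/(8\alpha+1)}$ and apply Lemma 1 with $J=r^{-1/(2\alpha)}$. Put $b=E(Y\hat\Psi)$. Under the null hypothesis, $b=0$. Under the alternative,
$$\|b\|\ge\langle\theta^*,b\rangle\ge Ef^2-(Ef^2)^{1/2}\sup\|\Psi-\Phi\|\ge n^\gamma r/2 .$$
Average $Y\hat\Psi$ over each of two halves of the sample and take the inner product. Its mean is $\|b\|^2$, and its variance is $\lesssim\|b\|^2/n+J/n^2\le\|b\|^2r^2+r^4$. Rejecting when it exceeds $n^\gamma r^2$ gives vanishing errors.

For (b), use the family (16) without the factor $z$, and take $L=\lceil c_2n^{1/(2\alpha+2)}\rceil$. The squared distance between two members is $4a^2/L$ times their Hamming distance. Changing one sign gives Kullback–Leibler divergence $2na^2/L$, which is at most $1/2$ for large $c_2$. Assouad's lemma [22] then bounds the risk below by $ca^2\ge cn^{-(2\alpha+1)/(2\alpha+2)}$. $\square$
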